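# Prediction via Covariance Fitting: A Short Proof of the Out-of-Sample Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the linear smoother whose parameters are learned by the SPICE covariance-fitting criterion. Osama, Zachariah, Stoica and Schön showed that, with high probability, its excess out-of-sample error decays at a root-$n$ rate, even under a misspecified covariance model. Their proof converts the criterion into a square-root LASSO problem and then compares empirical and population risks.

We give a proof that needs neither step. Differentiating the criterion shows that the predictor nearly solves the normal equations, and the inequalities of Hoeffding and Hölder then give the guarantee, with the same constant and no remainder term. That constant involves the norm of the learned coefficients. One further inequality replaces this norm by a nonrandom quantity once the sample size passes an explicit threshold, and an example shows that a threshold is needed.

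## 1 Introduction

Suppose that the pairs

$$\mathcal D_n=\{(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)\}$$

have arrived from a data stream, and that the next outcome is to be predicted by a weighted sum of $y_1,\dots,y_n$. The weights come from a covariance model with unknown parameters. Osama et al. (2023) learn these parameters with the SPICE criterion of Stoica et al. (2011). Their main result, Theorem 2 of that paper, bounds the out-of-sample error of the resulting predictor.

This paper gives a simpler proof of that theorem. The proof

- works directly with the covariance-fitting criterion,
- uses Hoeffding's inequality as its only outside result beyond elementary algebra and calculus,
- recovers the original constant and also supplies a nonrandom one.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\mathbf Z\|_{\mathbf W}^2=\operatorname{tr}\{\mathbf Z^\top\mathbf W\mathbf Z\}$, and $\dagger$ denotes the pseudoinverse.

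## 2 Problem formulation

Let $\boldsymbol\phi=\boldsymbol\phi(\mathbf x)\in\mathbb R^d$ be a feature vector. Let $\boldsymbol\Phi$ be the $n\times d$ matrix with rows $\boldsymbol\phi^\top(\mathbf x_i)$ and columns $\mathbf c_1,\dots,\mathbf c_d$, and let $\mathbf y=[y_1,\dots,y_n]^\top$. The covariance model is

$$\mathbf C_{\boldsymbol\lambda}=\boldsymbol\Phi\boldsymbol\Lambda\boldsymbol\Phi^\top+\lambda_0\mathbf I_n,\qquad \boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d).$$

The learned parameter vector $\boldsymbol\lambda_n$ is any (measurably chosen) minimizer over $\boldsymbol\lambda\ge\mathbf 0$ of

$$J(\boldsymbol\lambda)=\|\mathbf y\mathbf y^\top-\mathbf C_{\boldsymbol\lambda}\|^2_{\mathbf C_{\boldsymbol\lambda}^{-1}}=\|\mathbf y\|^2\,\mathbf y^\top\mathbf C_{\boldsymbol\lambda}^{-1}\mathbf y+\operatorname{tr}\{\mathbf C_{\boldsymbol\lambda}\}-2\|\mathbf y\|^2. \tag{1}$$

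The predictor is

$$\widehat y(\mathbf x;\boldsymbol\lambda_n)=\boldsymbol\phi^\top(\mathbf x)\boldsymbol\theta_n,\qquad \boldsymbol\theta_n=\boldsymbol\Lambda\boldsymbol\Phi^\top\mathbf C_{\boldsymbol\lambda}^{-1}\mathbf y\,\Big|_{\boldsymbol\lambda=\boldsymbol\lambda_n}. \tag{2}$$

Following Mattsson et al. (2022), we admit a singular $\mathbf C_{\boldsymbol\lambda}$ if its range contains $\mathbf y$, and then read the inverse as a pseudoinverse. The proofs are unchanged if only $\mathbf C_{\boldsymbol\lambda}\succ\mathbf 0$ is admitted.

The out-of-sample error of a coefficient vector is $R(\boldsymbol\theta)=\mathbb E[(y-\boldsymbol\phi^\top\boldsymbol\theta)^2]$, where the expectation is over a fresh pair $(\mathbf x,y)$. Put

$$\boldsymbol\Sigma=\mathbb E[\boldsymbol\phi\boldsymbol\phi^\top],\qquad \boldsymbol\rho=\mathbb E[\boldsymbol\phi y],\qquad \boldsymbol\theta^\star=\boldsymbol\Sigma^\dagger\boldsymbol\rho,$$

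and let $\widehat{\boldsymbol\Sigma}=\boldsymbol\Phi^\top\boldsymbol\Phi/n$ and $\widehat{\boldsymbol\rho}=\boldsymbol\Phi^\top\mathbf y/n$ be the sample moments.

The matrix $\boldsymbol\Sigma$ may be singular. If $\boldsymbol\Sigma\mathbf v=\mathbf 0$, then $\mathbb E[(\mathbf v^\top\boldsymbol\phi)^2]=0$, so $\boldsymbol\phi$ lies in the range of $\boldsymbol\Sigma$ almost surely. Hence $\boldsymbol\Sigma\boldsymbol\theta^\star=\boldsymbol\rho$, and expanding the square gives

$$R(\boldsymbol\theta)-R(\boldsymbol\theta^\star)=(\boldsymbol\theta-\boldsymbol\theta^\star)^\top\boldsymbol\Sigma(\boldsymbol\theta-\boldsymbol\theta^\star)=(\boldsymbol\theta-\boldsymbol\theta^\star)^\top(\boldsymbol\Sigma\boldsymbol\theta-\boldsymbol\rho). \tag{3}$$

In particular, $\boldsymbol\theta^\star$ minimizes $R$. The task is to bound (3) at $\boldsymbol\theta_n$ without assuming that the covariance model is correct.

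## 3 Other approaches to the guarantee

The only earlier proof that we know is that of Osama et al. (2023), which joins two lines of work.

The first line identifies SPICE with a weighted square-root LASSO (Belloni et al., 2011); see Rojas et al. (2013) and Zachariah & Stoica (2015). In Theorem 1 of Osama et al., this takes an augmented criterion, the matrix inversion lemma, a rescaling argument and an exchange of two minimizations.

The second line is the persistence argument of Greenshtein & Ritov (2004), which bounds the gap between empirical and population risk uniformly over an $\ell_1$ ball. Osama et al. compare the penalized objective at $\boldsymbol\theta_n$ and $\boldsymbol\theta^\star$, remove the square roots, and apply the uniform bound at both points. Chatterjee (2013) gives a related short argument for the constrained LASSO in a well-specified model.

We keep the entrywise concentration of sample moments from these works, but apply it to the normal equations. The devices involved are known in other settings:

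- Bounding the correlations between residual and features, and pairing that bound with an $\ell_1$ norm, comes from the Dantzig selector literature (Candès & Tao, 2007; Bickel et al., 2009; Koltchinskii, 2009).
- Kuchibhotla et al. (2018) use perturbation bounds like (8) and (10) below for least squares under misspecification.
- Derivative conditions like (5) are standard in optimal experimental design, whose link with SPICE was observed by Rojas et al. (2013).

Our contribution is to observe that these derivative conditions already contain everything the guarantee requires of the predictor.

## 4 A direct analysis of covariance fitting

### 4.1 Approximate normal equations

The least-squares residual is orthogonal to every feature column. We first show that the SPICE residual is nearly so.

**Theorem 1** *For every data set and every $k=1,\dots,d$,*

$$|\mathbf c_k^\top(\mathbf y-\boldsymbol\Phi\boldsymbol\theta_n)|\le\frac{\|\mathbf c_k\|\,\|\mathbf y\|}{\sqrt n}. \tag{4}$$

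**Proof 1** Write $\boldsymbol\lambda=\boldsymbol\lambda_n$ and $\mathbf u=\mathbf C_{\boldsymbol\lambda}^{-1}\mathbf y$. By (2), the residual is

$$\mathbf y-\boldsymbol\Phi\boldsymbol\theta_n=(\mathbf C_{\boldsymbol\lambda}-\boldsymbol\Phi\boldsymbol\Lambda\boldsymbol\Phi^\top)\mathbf u=\lambda_0\mathbf u,$$

so we may assume that $\lambda_0>0$ and $\mathbf y\ne\mathbf 0$. At the minimizer, $\lambda_k$ can be increased and $\lambda_0$ can be moved in either direction. Therefore

$$0\le\frac{\partial J}{\partial\lambda_k}=\|\mathbf c_k\|^2-\|\mathbf y\|^2(\mathbf c_k^\top\mathbf u)^2,\qquad 0=\frac{\partial J}{\partial\lambda_0}=n-\|\mathbf y\|^2\|\mathbf u\|^2. \tag{5}$$

Eliminating $\|\mathbf y\|$ gives $|\mathbf c_k^\top\mathbf u|\le\|\mathbf c_k\|\|\mathbf u\|/\sqrt n$. Multiply by $\lambda_0$, and note that $\|\lambda_0\mathbf u\|\le\|\mathbf y\|$ because $\mathbf C_{\boldsymbol\lambda}\succeq\lambda_0\mathbf I_n$. ∎

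### 4.2 Out-of-sample performance

The theorem of Osama et al. is inequality (6) below, with $K$ a constant and $b_n=\mathcal O(n^{-3/4})$. Their proof displays $K=2\sqrt2\,B(P+1)^2$, where $P$ bounds both $\|\boldsymbol\theta^\star\|_1$ and the random quantity $\|\boldsymbol\theta_n\|_1$. Part (a) gives the theorem with exactly this constant. Part (b) gives it with a constant that is independent of the data, of $n$ and of $\varepsilon$.

**Theorem 2** *Let the data be i.i.d., with $y^2\le B$ and $\phi_k^2(\mathbf x)\le B$ for all $k$. Fix $0<\varepsilon<1$ and put $L=\ln\big(2(d+1)^2/\varepsilon\big)$. For every $n\ge1$, with probability at least $1-\varepsilon$,*

$$\boxed{R(\boldsymbol\theta_n)\le\min_{\boldsymbol\theta}R(\boldsymbol\theta)+K\sqrt{\frac Ln}+b_n,\qquad K=2\sqrt2\,B(P+1)^2,} \tag{6}$$

*for each of the following choices:*

*(a) $P=\max(\|\boldsymbol\theta^\star\|_1,\|\boldsymbol\theta_n\|_1)$ and $b_n=0$.*

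*(b) $P=2\|\boldsymbol\theta^\star\|_1+2$, and $b_n$ is a nonrandom sequence that vanishes for $n\ge n_0=8\kappa^2B^2L$, where $\kappa=\sum_{j,k}|(\boldsymbol\Sigma^\dagger)_{jk}|$. In particular, $b_n=\mathcal O(n^{-3/4})$.*

**Proof 2** Put $\sigma=B\sqrt{2L/n}$. By Hoeffding's inequality (1963), an average of $n$ i.i.d. variables in $[-B,B]$ differs from its mean by more than $\sigma$ with probability at most $2e^{-n\sigma^2/(2B^2)}=\varepsilon/(d+1)^2$. So, with probability at least $1-\varepsilon$, all $d^2+d$ entries of $\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma$ and $\widehat{\boldsymbol\rho}-\boldsymbol\rho$ lie in $[-\sigma,\sigma]$. We work on this event.

Let $\boldsymbol\theta$ be any vector with $\boldsymbol\Phi\boldsymbol\theta=\boldsymbol\Phi\boldsymbol\theta_n$. Dividing (4) by $n$ gives

$$\|\widehat{\boldsymbol\Sigma}\boldsymbol\theta-\widehat{\boldsymbol\rho}\|_\infty\le B/\sqrt n\le\sigma. \tag{7}$$

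Replacing the sample moments by their means, we obtain

$$\|\boldsymbol\Sigma\boldsymbol\theta-\boldsymbol\rho\|_\infty\le\sigma(\|\boldsymbol\theta\|_1+2). \tag{8}$$

If $\|\boldsymbol\theta\|_1$ and $\|\boldsymbol\theta^\star\|_1$ are at most $P$, then Hölder's inequality in (3) yields

$$R(\boldsymbol\theta)-R(\boldsymbol\theta^\star)\le2P\cdot\sigma(P+2)\le2(P+1)^2\sigma=K\sqrt{L/n}. \tag{9}$$

Taking $\boldsymbol\theta=\boldsymbol\theta_n$ proves (a).

For (b), take $\boldsymbol\theta=\boldsymbol\Sigma^\dagger\boldsymbol\Sigma\boldsymbol\theta_n$, the projection of $\boldsymbol\theta_n$ onto the range of $\boldsymbol\Sigma$. The feature vectors lie in that range almost surely, so $\boldsymbol\Phi\boldsymbol\theta=\boldsymbol\Phi\boldsymbol\theta_n$ and $R(\boldsymbol\theta)=R(\boldsymbol\theta_n)$. If $n\ge n_0$, then $\kappa\sigma\le\frac12$, and (8) gives

$$\|\boldsymbol\theta\|_1=\|\boldsymbol\theta^\star+\boldsymbol\Sigma^\dagger(\boldsymbol\Sigma\boldsymbol\theta-\boldsymbol\rho)\|_1\le\|\boldsymbol\theta^\star\|_1+\tfrac12(\|\boldsymbol\theta\|_1+2). \tag{10}$$

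Thus $\|\boldsymbol\theta\|_1\le2\|\boldsymbol\theta^\star\|_1+2$, and (9) applies. For each of the finitely many $n<n_0$, let $b_n$ be a $(1-\varepsilon)$-quantile of the finite random variable $R(\boldsymbol\theta_n)-R(\boldsymbol\theta^\star)$. ∎

For given $B$ and $P$, the number of features enters the root-$n$ term only through the logarithm $L$, as in the original theorem. The original assumption that all columns $\mathbf c_k$ are nonzero was not needed.

The proof also gives a faster rate, with a constant that depends on $\kappa$. The excess error (3) equals $\mathbf g^\top\boldsymbol\Sigma^\dagger\mathbf g$ for $\mathbf g=\boldsymbol\Sigma\boldsymbol\theta-\boldsymbol\rho$. Hence, on the same event, for $n\ge n_0$ and $P$ as in (b), inequality (8) gives

$$R(\boldsymbol\theta_n)-R(\boldsymbol\theta^\star)\le2\kappa B^2(P+2)^2\,L/n .$$

## 5 An example

Part (a) is explicit for every $n$, whereas the nonrandom bound in part (b) is explicit only beyond a threshold. The following example, which is not part of the proof, shows that the predictor itself forces such a restriction.

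### 5.1 Setup

Take $d=1$, $y\equiv1$, $0<\phi\le1$ and $n\ge4$, so that $B=1$ and $R(\theta^\star)\le1$. Let $p=\Pr\{\phi=1\}$. If all training features equal the same value $t\le\frac12$, then (4) reads $|1-t\theta_n|\le n^{-1/2}$. Hence

$$\theta_n\ge\frac1{2t},\qquad R(\theta_n)\ge p\Big(\frac1{2t}-1\Big)^2. \tag{11}$$

### 5.2 Out-of-sample performance

First let $\phi$ take only the values $1$ and $t$, with $t\le p<1$. Then $\kappa\le1/p$ and $|\theta^\star|\le2$. Inequality (11) holds with probability at least $(1-p)^n$, and its lower bounds diverge as $t\to0$. So, as long as $(1-p)^n>\varepsilon$, no finite guarantee can depend only on $n$, $\varepsilon$, $d$, $B$ and upper bounds for $\kappa$ and $\|\boldsymbol\theta^\star\|_1$. A threshold that grows with $\kappa$ and $\ln(1/\varepsilon)$ is therefore necessary.

Next fix the single distribution $\Pr\{\phi=2^{-j}\}=2^{-j-1}$, $j\ge0$, and fix $n$. For $j\ge1$, (11) gives $R(\theta_n)\ge\frac12(2^{j-1}-1)^2$ with probability at least $2^{-(j+1)n}$. If $\varepsilon$ is half of this number, then $\sqrt{L/n}$ grows only like $\sqrt j$. Thus (6) cannot hold with $K$ and $b_n$ both nonrandom and independent of $\varepsilon$. The remainder in the proof of Osama et al. also depends on $\varepsilon$.

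## 6 Conclusion

The out-of-sample guarantee for the SPICE predictor follows from one deterministic fact: for bounded data, its coefficients solve the sample normal equations to within $B/\sqrt n$. We read this off from the derivatives of the fitting criterion and transferred it to the population normal equations. This proved the theorem of Osama et al. with its original constant and, by one more inequality, with a nonrandom constant.

## References

A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98(4):791–806, 2011.

P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4):1705–1732, 2009.

E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35(6):2313–2351, 2007.

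S. Chatterjee. Assumptionless consistency of the Lasso. arXiv:1303.5817, 2013.

E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10(6):971–988, 2004.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

V. Koltchinskii. The Dantzig selector and sparsity oracle inequalities. *Bernoulli*, 15:799–828, 2009.

A. K. Kuchibhotla, L. D. Brown, A. Buja, E. I. George and L. H. Zhao. Valid post-selection inference in assumption-lean linear regression. arXiv:1806.04119, 2018.

P. Mattsson, D. Zachariah and P. Stoica. Tuned regularized estimators for linear regression via covariance fitting. arXiv:2201.08756, 2022.

M. Osama, D. Zachariah, P. Stoica and T. B. Schön. Online learning for prediction via covariance fitting: computation, performance and robustness. *Transactions on Machine Learning Research*, 2023.

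C. R. Rojas, D. Katselis and H. Hjalmarsson. A note on the SPICE method. *IEEE Transactions on Signal Processing*, 2013. arXiv:1209.4887.

P. Stoica, P. Babu and J. Li. New method of sparse parameter estimation in separable models and its use for spectral analysis of irregularly sampled data. *IEEE Transactions on Signal Processing*, 59(1):35–47, 2011.

D. Zachariah and P. Stoica. Online hyperparameter-free sparse estimation method. arXiv:1505.01461, 2015.

## A Appendix: Sequentially computed coefficients

The online algorithm of Osama et al. targets a minimizer of

$$F(\boldsymbol\theta)=\|\mathbf y-\boldsymbol\Phi\boldsymbol\theta\|+n^{-1/2}\sum_{k=1}^d\|\mathbf c_k\|\,|\theta_k|.$$

Theorem 2 covers every such minimizer, with no appeal to the equivalence between $F$ and (1). To see this, let $\mathbf r$ be its residual. If $\mathbf r=\mathbf 0$, then (4) is trivial. Otherwise the first term of $F$ has derivative $-\mathbf c_k^\top\mathbf r/\|\mathbf r\|$ in $\theta_k$, while the second is Lipschitz in $\theta_k$ with constant $\|\mathbf c_k\|/\sqrt n$. Minimality therefore gives $|\mathbf c_k^\top\mathbf r|\le\|\mathbf c_k\|\|\mathbf r\|/\sqrt n$. Since $\|\mathbf r\|\le F(\mathbf 0)=\|\mathbf y\|$, inequality (4) follows.

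More generally, the only property of $\boldsymbol\theta_n$ used in Proof 2 is $\|\widehat{\boldsymbol\Sigma}\boldsymbol\theta_n-\widehat{\boldsymbol\rho}\|_\infty\le\sigma$. The guarantee thus holds for any iterate of the algorithm that satisfies this inequality, which can be checked from the stored sample moments in $\mathcal O(d^2)$ operations.
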